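\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\Av}{\mathsf{Av}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\almost}{\langle\mathsf{Almost}\rangle}
\newcommand{\positive}{\langle\mathsf{Positive}\rangle}
\newcommand{\joint}{\langle\mathsf{Joint}\rangle}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\until}{\mathbin{\mathcal U}}
\newcommand{\QCTL}{\mathrm{QCTL}}
\newcommand{\JCTL}{\mathrm{JCTL}}
\newcommand{\Cmax}{\mathcal C_{\max}}
\newcommand{\Emax}{\mathcal E_{\max}}
\newcommand{\Jmax}{\mathcal J_{\max}}
\newcommand{\pre}{\preccurlyeq}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\sink}{\mathsf{sink}}

\title{Qualitative Refinement of MDPs\\ beyond the Alternating Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
We study refinement between finite Markov decision processes (MDPs) with
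respect to $\QCTL^*$, the negation-free logic of almost-sure and positive
properties. Chatterjee, Chmel\'ik and Daca showed that refinement equals
combined simulation, and is computable in quadratic time, if no state of
either MDP mixes nondeterministic and probabilistic choice. We prove the same
conclusion for an arbitrary implementation, assuming only that no end
component of the specification contains a mixed state. This assumption cannot
be relaxed by even one state. With a single mixed state in the specification,
refinement is undecidable, already for a fixed alternating implementation, and
it is coNP-complete for the fragment $\QCTL$. Tractability is restored by a
stronger logic. For all finite MDPs, refinement with respect to $\QCTL^*$
extended by qualitative multi-objective queries is a simulation relation that
can be computed in quadratic time.
\end{abstract}

\section{Introduction}

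\noindent{\bf Markov decision processes.}
In a state of a \emph{Markov decision process} (MDP), a controller selects an
action, and the action determines a distribution over successors. We call a
state \emph{mixed} if it has several actions and one of them has several
successors. An MDP without mixed states is \emph{alternating}. Mixed states
arise as soon as a scheduler chooses between processes that toss coins. They
can be split by inserting intermediate states, but a branching-time logic sees
the inserted states, so splitting changes the refinement relation.

\smallskip\noindent{\bf Qualitative refinement.}
The logic $\QCTL^*$ states that some strategy achieves a temporal property
with probability~1, or with positive probability. An \emph{implementation} $G$
refines a \emph{specification} $G'$ if every formula that holds in $G$ also
holds in $G'$. The main theorem of Chatterjee, Chmel\'ik and Daca~\cite{CCD}
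concerns two alternating MDPs. It says that $\QCTL^*$ and its fragment $\QCTL$
induce the same refinement relation, that this relation is \emph{combined
simulation}, and that it is computable in quadratic time. Their
abstraction-refinement method rests on this theorem.

\smallskip\noindent{\bf Our contributions.}
We determine what becomes of the theorem when mixed states are allowed. All
MDPs in this paper are finite.
\begin{enumerate}
\item The whole theorem holds for arbitrary $G$, provided that no end
component of $G'$ contains a mixed state (Theorem~\ref{thm:main}).
\item For arbitrary $G$ and $G'$ we define \emph{joint simulation}, which is
computable in quadratic time. It characterizes an extension $\JCTL^*$ of
$\QCTL^*$ in which one strategy must meet an almost-sure and a positive
objective together (Theorem~\ref{thm:joint}). If $G'$ is alternating, then it
equals combined simulation. Hence, in the setting of~\cite{CCD}, combined
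simulation also preserves this larger logic.
\item For arbitrary MDPs, $\QCTL$ refinement is coNP-complete
(Theorem~\ref{thm:conp}) and $\QCTL^*$ refinement is $\Pi^0_1$-complete, hence
undecidable (Theorem~\ref{thm:undec}). Both lower bounds hold when $G$ is
alternating and $G'$ has exactly one mixed state. In the second, $G$ is a
fixed MDP with 14 states.
\end{enumerate}
The resulting complexity of refinement, for arbitrary $G$, is as follows.
\begin{center}\small
\begin{tabular}{l|c|c|c}
Specification $G'$ & $\QCTL$ & $\QCTL^*$ & $\JCTL^*$\\ \hline
no mixed state in an end component & quadratic & quadratic & quadratic\\
one mixed state, or unrestricted & coNP-complete & $\Pi^0_1$-complete & quadratic
\end{tabular}
\end{center}

\smallskip\noindent{\bf Related works.}
Apart from~\cite{CCD}, the closest work is by Chatterjee, de~Alfaro, Faella
and Legay~\cite{CAFL}, on the equivalences induced by qualitative logics with
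negation. They show that on non-alternating MDPs these equivalences cannot be
computed by local partition refinement, and that nesting temporal operators
adds distinguishing power. The observation that mixed states destroy locality
is therefore theirs. It does not exclude non-local algorithms, and we know of
no earlier coNP-hardness or undecidability result for the qualitative
relations. Quantitative logical relations are characterized in~\cite{SZGN}, and
quantitative trace refinement is undecidable~\cite{FKS}. Those relations depend
on the transition probabilities, while ours depend only on supports.

Combined simulation merges simulation~\cite{Milner} and alternating
simulation~\cite{AHKV}. Joint simulation is the relational form of the operator
$\mathsf{Apre}$ of~\cite{dAHK}. It can also be read as probabilistic
simulation~\cite{SL} with the numbers forgotten. Qualitative multi-objective
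queries come from~\cite{EKVY}. Our undecidability proof uses monotone
properties over ordered alphabets, as studied in~\cite{Kup}, and colorings of
automatic graphs, which underlie the undecidability results of~\cite{BFM,CM}.
The new step is to make a specification check such a coloring.

\smallskip\noindent{\bf Organization of the paper.}
Section~\ref{sec:def} fixes the model and the logics. Section~\ref{sec:sim}
defines the simulation relations and computes them. Section~\ref{sec:char}
proves the two characterizations, and Section~\ref{sec:hard} the two
completeness results.

\section{General MDPs and Qualitative Logics}\label{sec:def}

\noindent{\bf Notations.}
For $R\subseteq S\times S'$ and $X\subseteq S$, let $R(X)$ be the image of $X$
under $R$, and let $R(s)=R(\{s\})$. Two sequences of equal length are
\emph{related} if they are related by $R$ at every position. For
$\Phi\subseteq S^\omega$, let $R(\Phi)$ be the set of sequences over $S'$ that
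are related to some member of $\Phi$. For $w\in S^*$, let
$\Phi/w=\{\pi\mid w\pi\in\Phi\}$. Both operations preserve $\omega$-regularity.

\subsection{MDPs}
An \emph{MDP} $G=(S,A,\Av,\delta,\mathcal L,s_0)$ has finite sets $S$ of states
and $A$ of actions, an initial state $s_0$, and a labeling $\mathcal L$ of
states by sets of atomic propositions. Each state $s$ has a non-empty set
$\Av(s)\subseteq A$ of actions. Each $a\in\Av(s)$ has a distribution
$\delta(s,a)$ on $S$, whose support we denote by $\Post(s,a)$. The size of $G$
is $|G|=\sum_{s,a}|\Post(s,a)|$. The components of a second MDP $G'$ are primed.

A state $s$ is \emph{mixed} if $|\Av(s)|\ge2$ and $|\Post(s,a)|\ge2$ for some
$a$. It is \emph{absorbing} if it is its own only successor. The MDPs
of~\cite{CCD} have no mixed states, their probabilistic states being states with
a single action. In constructions we write an action as its support and take
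the uniform distribution.

\smallskip\noindent{\bf Strategies and objectives.}
A \emph{strategy} $\sigma$ maps each history $s_0a_0\cdots s_n$ to a
distribution on $\Av(s_n)$. It is \emph{pure} if it does not randomize. We also
let strategies keep private random memory, which can be removed by conditioning
on the history. A \emph{$\sigma$-history} from $s$ is a history that has
positive probability under $\sigma$ from $s$. Plays and histories are called
related if their state sequences are. An \emph{objective} is an
$\omega$-regular set $\Phi\subseteq S^\omega$, and $s$ \emph{wins} $\Phi$ if
$\Pr_s^\sigma(\Phi)=1$ for some $\sigma$.

\smallskip\noindent{\bf End components.}
An \emph{end component} is a non-empty set of states, each with a non-empty
subset of its actions, such that these actions stay in the set and make it
strongly connected. We use two standard facts~\cite{BK,CJH,CY}.
\begin{description}
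\item[(F1)] Under any strategy, the states and actions used infinitely often
almost surely form an end component. In an end component, some strategy almost
surely stays forever and visits each of its states infinitely often.
\item[(F2)] Every objective is recognized by a deterministic parity automaton.
A state that wins a parity condition in an MDP wins it with a pure memoryless
strategy.
\end{description}

\subsection{Logics}
\noindent{\bf Syntax and semantics.}
As in~\cite{CCD}, the state formulas $\psi$ and path formulas $\varphi$ of
$\QCTL^*$ are
\begin{align*}
\psi&::=p\mid\neg p\mid\psi\vee\psi\mid\psi\wedge\psi\mid\almost(\varphi)\mid\positive(\varphi),\\
\varphi&::=\psi\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\Next\varphi\mid\varphi\until\varphi\mid\varphi\mathbin{\mathcal W}\varphi ,
\end{align*}
where $p$ is an atomic proposition. With the usual meaning of next, until and
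weak until, $\varphi$ defines an objective $\sem\varphi_G\subseteq S^\omega$.
A state $s$ satisfies $\almost(\varphi)$ if $\Pr_s^\sigma(\sem\varphi_G)=1$ for
some $\sigma$, and $\positive(\varphi)$ if $\Pr_s^\sigma(\sem\varphi_G)>0$ for
some $\sigma$. Pure strategies suffice for both quantifiers, so this agrees
with~\cite{CCD}. In the fragment $\QCTL$, each quantifier is followed by one
temporal operator applied to state formulas. Model checking is decidable for
$\QCTL^*$ and takes polynomial time for $\QCTL$~\cite{BK,CAFL,CY}.

The logic $\JCTL^*$ adds one quantifier to $\QCTL^*$:
\[
s\models\joint(\varphi_1,\varphi_2)\quad\text{iff}\quad
\exists\sigma:\ {\Pr}_s^\sigma(\sem{\varphi_1}_G)=1\ \text{ and }\ {\Pr}_s^\sigma(\sem{\varphi_2}_G)>0 .
\]

\begin{remark}
This quantifier expresses the existence of one strategy for any positive
Boolean combination of almost-sure and positive requirements. In disjunctive
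normal form, the almost-sure requirements of a disjunct merge into one formula
$\varphi$. Positive requirements $\varphi_1,\dots,\varphi_j$ are then captured
by $\bigwedge_i\joint(\varphi,\varphi_i)$, since a strategy can pick one of the
$j$ witnesses at random.
\end{remark}

\noindent{\bf Logical relations.}
For $s\in S$ and $t\in S'$, we write $s\pre_Q t$ if every $\QCTL$ state formula
that holds at $s$ also holds at $t$. The relations $\pre_Q^*$ and $\pre_J^*$
are defined likewise from $\QCTL^*$ and $\JCTL^*$. We apply the same symbols to
MDPs by comparing initial states.

\section{Joint Simulation Relation Computation}\label{sec:sim}

In this section we define a family of simulation relations and compute each of
them in quadratic time.

\smallskip\noindent{\bf Combined and joint simulation.}
Let $R\subseteq S\times S'$, $(s,t)\in R$, $a\in\Av(s)$ and $u\in\Post(s,a)$.
An action $b\in\Av'(t)$
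\begin{itemize}
\item is \emph{safe for} $a$ if $\Post'(t,b)\subseteq R(\Post(s,a))$;
\item \emph{hits} $u$ if $\Post'(t,b)\cap R(u)\neq\emptyset$.
\end{itemize}
The relation $R$ is a \emph{combined simulation} if each $(s,t)\in R$ has equal
labels and, for all such $a$ and $u$, some action at $t$ is safe for $a$ and
some action at $t$ hits $u$. On the MDPs of~\cite{CCD}, with their proposition
$\mathsf{turn}$ included in the labels, this is their definition. The pair
$(s,t)$ is \emph{joint} if, for all such $a$ and $u$, a single action at $t$
does both.

For $Z\subseteq S'$, a \emph{$Z$-simulation} is a combined simulation whose
pairs $(s,t)$ with $t\in Z$ are all joint. The conditions are monotone in $R$,
so there is a largest $Z$-simulation. We denote it by $\Cmax$ for
$Z=\emptyset$, by $\Emax$ for $Z$ the union of the end components of $G'$, and
by $\Jmax$ for $Z=S'$. We call $\Jmax$ \emph{joint simulation}. Clearly
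$\Jmax\subseteq\Emax\subseteq\Cmax$.

\begin{example}\label{ex:basic}
Let $\goal$ and $\sink$ be absorbing states labeled by their names. Let $s$
have the single action $\{s,\goal\}$. Let $t$ have the label of $s$ and the
actions $\{t\}$ and $\{\goal,\sink\}$. The first is safe and the second hits
$\goal$, so $(s,t)\in\Cmax$. The pair is not joint, and
$\almost(\mathsf{true}\until\goal)$ holds at $s$ but not at $t$.\qed
\end{example}

\begin{lemma}\label{lem:unmixed}
In a combined simulation, every pair $(s,t)$ with $t$ not mixed is joint.
\end{lemma}
\begin{proof}
If $t$ has one action, that action is both safe and hitting. Otherwise each
action at $t$ has one successor. If it hits $u$, this successor lies in
$R(u)\subseteq R(\Post(s,a))$, so the action is safe for $a$.\qed
\end{proof}

\begin{proposition}\label{prop:time}
Given $G$, $G'$ and $Z$, the largest $Z$-simulation can be computed in time
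$O(|G|\cdot|G'|)$, counting a comparison of labels as one step.
\end{proposition}
\begin{proof}
The relation is the $R$-part of the greatest solution of the following monotone
Boolean system, where $a\in\Av(s)$ and $b\in\Av'(t)$:
\begin{align*}
R[s,t]&=\textstyle(\mathcal L(s)=\mathcal L'(t))\wedge\bigwedge_{a}\bigwedge_{u\in\Post(s,a)}M[s,a,u,t],\\
M[s,a,u,t]&=\begin{cases}
\bigvee_b\big(\mathit{Safe}[s,a,t,b]\wedge\mathit{Hit}[u,t,b]\big)&\text{if }t\in Z,\\
\big(\bigvee_b\mathit{Safe}[s,a,t,b]\big)\wedge\big(\bigvee_b\mathit{Hit}[u,t,b]\big)&\text{if }t\notin Z,
\end{cases}\\
\mathit{Safe}[s,a,t,b]&=\textstyle\bigwedge_{v\in\Post'(t,b)}\mathit{Cov}[s,a,v],\\
\mathit{Cov}[s,a,v]&=\textstyle\bigvee_{u\in\Post(s,a)}R[u,v],\\
\mathit{Hit}[u,t,b]&=\textstyle\bigvee_{v\in\Post'(t,b)}R[u,v].
\end{align*}
Each of the five families has total size $O(|G|\cdot|G'|)$. The greatest
solution is found in time linear in this size by propagating the value false,
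with one counter per disjunction.\qed
\end{proof}

\section{Characterization of Qualitative Refinement}\label{sec:char}

In this section we compare the simulation relations with the logical relations.
One direction is the usual argument with characteristic formulas.

\begin{lemma}\label{lem:complete}
For all MDPs we have ${\pre_Q}\subseteq\Cmax$ and ${\pre_J^*}\subseteq\Jmax$.
\end{lemma}
\begin{proof}
Let $R$ be either logical relation. For $u\in S$ and each $v\notin R(u)$,
choose a formula that is true at $u$ and false at $v$, and let $\chi_u$ be the
conjunction of these. Then $\chi_u$ holds at $u$ and defines $R(u)$ in $G'$.

Let $(s,t)\in R$. Literals force equal labels. Given $a\in\Av(s)$ and
$u\in\Post(s,a)$, let $\xi$ be the disjunction of $\chi_{u'}$ over
$u'\in\Post(s,a)$. The formulas $\almost(\Next\xi)$ and
$\positive(\Next\chi_u)$ hold at $s$, hence at $t$. This gives a safe action
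and a hitting action. For $R={\pre_J^*}$, the formula
$\joint(\Next\xi,\Next\chi_u)$ also holds at $t$. All actions that its witness
plays first with positive probability are safe for $a$, and one of them
hits~$u$.\qed
\end{proof}

\subsection{Reduction to Almost-Sure Objectives}
A combined simulation $R$ is \emph{live} if, for all $(s,t)\in R$ and all
objectives $\Phi$ won by $s$, the state $t$ wins $R(\Phi)$.

\begin{lemma}\label{lem:witness}
Let $\Phi,\Psi$ be objectives with $\Pr_s^\sigma(\Phi)=1$ and
$\Pr_s^\sigma(\Psi)>0$. There is a history $s_0a_0\cdots s_n$ from $s$ such that
\begin{enumerate}
\item $s_n$ wins $(\Phi\cap\Psi)/s_0\cdots s_{n-1}$, and
\item for each $j<n$, every $u\in\Post(s_j,a_j)$ wins $\Phi/s_0\cdots s_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the product of $G$ with a deterministic parity automaton for
$\Phi\cap\Psi$. This objective has positive probability, so by (F1) some
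$\sigma$-history reaches an end component of the product whose set of states
satisfies the parity condition. The second half of (F1) gives item~1. Each
$s_0a_0\cdots s_ja_ju$ is also a $\sigma$-history, and conditioning on it gives
item~2.\qed
\end{proof}

\begin{lemma}\label{lem:live}
Every live combined simulation $R$ is contained in $\pre_Q^*$. If moreover all
its pairs are joint, then it is contained in $\pre_J^*$.
\end{lemma}
\begin{proof}
We show by induction that state formulas are preserved along $R$. Literals and
Boolean connectives are immediate. Suppose the state subformulas of a path
formula $\varphi$ are preserved. All path operators are monotone, so
$R(\sem\varphi_G)\subseteq\sem\varphi_{G'}$. Together with liveness, this
settles $\almost(\varphi)$.

Let $(s,t)\in R$ and $s\models\positive(\varphi)$. Apply
Lemma~\ref{lem:witness} with $\Phi=S^\omega$ and $\Psi=\sem\varphi_G$. Hitting
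actions give a history $t_0b_0\cdots t_n$ from $t$ that is related to
$s_0a_0\cdots s_n$. Play the actions $b_j$ along this history. On completing
it, which has positive probability, use liveness to win
$R((\Phi\cap\Psi)/s_0\cdots s_{n-1})$. Thus $R(\Psi)$ has positive probability.

For $\joint(\varphi_1,\varphi_2)$, do the same with $\Phi=\sem{\varphi_1}_G$
and $\Psi=\sem{\varphi_2}_G$, choosing each $b_j$ to be safe for $a_j$ as well.
If the play leaves the history by moving from $t_j$ to $v\ne t_{j+1}$, then
$(u,v)\in R$ for some $u\in\Post(s_j,a_j)$. By item~2 and liveness, $v$ wins
$R(\Phi/s_0\cdots s_j)$, and we switch to a strategy that does so. Now
$R(\Phi)$ has probability~1 and $R(\Psi)$ has positive probability.\qed
\end{proof}

\subsection{Plans and Shadows}
\noindent{\bf Plans.}
An infinite path in a finite graph is \emph{fair} if, whenever it visits a node
infinitely often, it visits all successors of that node infinitely often. A
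\emph{plan} for $(s,\Phi)$ is a finite rooted graph $H$ in which each node $c$
carries a state $s(c)$ of $G$ and an action $a(c)\in\Av(s(c))$, such that:
(i)~the root carries $s$; (ii)~the map $s(\cdot)$ is a bijection from the
successors of $c$ onto $\Post(s(c),a(c))$; and (iii)~every fair path from the
root carries a sequence in $\Phi$.

\begin{lemma}\label{lem:plan}
If $s$ wins $\Phi$, then there is a plan for $(s,\Phi)$.
\end{lemma}
\begin{proof}
By (F2), fix a pure memoryless winning strategy in the product of $G$ with a
deterministic parity automaton for $\Phi$. Let $H$ be the reachable part of the
resulting Markov chain. Each bottom strongly connected component of $H$ is,
with positive probability, the set of nodes visited infinitely often, so it
satisfies the parity condition. The nodes that a fair path visits infinitely
often form such a component.\qed
\end{proof}

\noindent{\bf Shadow steps.}
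Fix a combined simulation $R$ and a plan $H$ for $(s,\Phi)$. We play in $G'$
from a state of $R(s)$ and keep in memory a path of $H$ from the root, the
\emph{shadow}, whose state sequence is related to the history. Let $c$ be its
last node and $t$ the current state. A \emph{shadow step at $(s(c),t)$} is the
following.
\begin{enumerate}
\item Draw a successor $c'$ of $c$ uniformly at random.
\item Play an action that is safe for $a(c)$, choosing one that also hits
$s(c')$ if there is one. Let $v$ be the next state.
\item If $(s(c'),v)\in R$, append $c'$ to the shadow. Otherwise append a
successor $c''$ of $c$ with $(s(c''),v)\in R$, which exists by safety.
\end{enumerate}

\begin{lemma}\label{lem:shadow}
Suppose a strategy in $G'$ builds an infinite shadow related to the play, and
almost surely all but finitely many of its steps are shadow steps at joint
pairs. Then it achieves $R(\Phi)$ with probability~1.
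\end{lemma}
\begin{proof}
Let $\eta$ be the least positive transition probability of $G'$, and fix an
edge $(c,c')$ of $H$. A shadow step from $c$ at a joint pair appends $c'$ with
probability at least $\eta/|S|$, conditionally on the past. By L\'evy's
conditional Borel--Cantelli lemma, almost surely, if there are infinitely many
such steps then $c'$ is appended infinitely often. Since $H$ has finitely many
edges, the shadow is almost surely fair. It then carries a sequence in
$\Phi$.\qed
\end{proof}

\subsection{The Characterizations}

\begin{theorem}\label{thm:main}
For all MDPs $G$ and $G'$ we have
$\Emax\subseteq{\pre_Q^*}\subseteq{\pre_Q}\subseteq\Cmax$. If no end component
of $G'$ contains a mixed state, then
\[{\pre_Q^*}={\pre_Q}=\Cmax,\]
and this relation can be computed in time $O(|G|\cdot|G'|)$.
\end{theorem}
\begin{proof}
Let $Z$ contain all end components of $G'$, and let $R$ be a $Z$-simulation. We
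claim that $R$ is live. Let $(s,t)\in R$ and let $s$ win $\Phi$. Take a plan by
Lemma~\ref{lem:plan}, and play shadow steps from $t$. By (F1), the play almost
surely stays in $Z$ from some point on, and all pairs met there are joint.
Lemma~\ref{lem:shadow} proves the claim.

Lemmas~\ref{lem:live} and~\ref{lem:complete} now give the inclusions. Under the
hypothesis on $G'$, Lemma~\ref{lem:unmixed} gives $\Cmax=\Emax$. The time bound
is Proposition~\ref{prop:time} with $Z=\emptyset$.\qed
\end{proof}

\begin{theorem}\label{thm:joint}
For all MDPs $G$ and $G'$ we have ${\pre_J^*}=\Jmax$, and this relation can be
computed in time $O(|G|\cdot|G'|)$. If $G'$ is alternating, then it also equals
$\pre_Q^*$, $\pre_Q$ and $\Cmax$.
\end{theorem}
\begin{proof}
The claim in the previous proof, with $Z=S'$, shows that $\Jmax$ is live.
Lemmas~\ref{lem:live} and~\ref{lem:complete} give the equality, and
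Proposition~\ref{prop:time} gives the time bound. If $G'$ is alternating, then
$\Jmax=\Cmax$ by Lemma~\ref{lem:unmixed}, and Theorem~\ref{thm:main}
applies.\qed
\end{proof}

\begin{example}
In Example~\ref{ex:basic}, redirect the self-loops of $s$ and $t$ to a new
absorbing state with a new label. The pair is still in $\Cmax$ and is still not
joint, but $t$ now lies in no end component. Hence $s\pre_Q^*t$ and
$s\not\pre_J^*t$.\qed
\end{example}

\section{Refinement with One Mixed State}\label{sec:hard}

In this section we show that the equalities and the algorithm of
Theorem~\ref{thm:main} do not survive a single mixed state in an end component.

\subsection{Rounds and Shortcuts}
In both reductions, $G$ runs in rounds that start at a state $r$, and it can
reach its goal only through a state $k$. The MDP $G'$ can imitate every round,
but the imitation gives it no safe access to the goal. To get there, $G'$ must
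find a flaw in the strategy of $G$.

\smallskip\noindent{\bf Shortcuts.}
Let $R$ be a combined simulation with $R(r)=\{r'\}$, and let $\sigma$ be a pure
strategy of $G$. A \emph{shortcut for $\sigma$} is a pure strategy $\tau$ of
$G'$ together with a finite prefix-free set of $\tau$-histories from $r'$, the
\emph{leaves}, of total probability~1. Each leaf is assigned a related
$\sigma$-history from $r$ that ends in $r$ or in an absorbing state. At least
one assigned history must end in an absorbing state.

\begin{lemma}\label{lem:rounds}
Let $R$ be a combined simulation, and let $r\ne k$ be non-absorbing states of
$G$ with $R(r)=\{r'\}$. Suppose that
\begin{enumerate}
\item every successor of $k$ is $r$ or is absorbing;
\item every pair $(s,t)\in R$ with $s\neq k$ is joint;
\item every pure strategy under which $k$ can be reached from $r$ without
returning to $r$ has a shortcut.
\end{enumerate}
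Then $R$ is live, and hence $R\subseteq{\pre_Q^*}$.
\end{lemma}
\begin{proof}
Let $(s,t)\in R$, let $s$ win $\Phi$, and let $H$ be a plan for $(s,\Phi)$.
Call a node $c$ \emph{exposed} if it carries $r$ and some path leads from $c$
to a node carrying $k$ without meeting $r$ again. Following $H$ from an exposed
node $c$ defines a pure strategy $\sigma_c$ to which item~3 applies. Fix a
shortcut for each $\sigma_c$.

Play from $t$ as follows. If the shadow ends in a node that is not exposed,
make a shadow step. If it ends in an exposed node $c$, the current state is
$r'$, and we play the shortcut for $\sigma_c$ until a leaf is reached. The
$\sigma_c$-history assigned to that leaf is carried by a path of $H$ from $c$,
and we extend the shadow by this path.

Since $H$ is finite, there is $\varepsilon>0$ such that each shortcut takes the
shadow to an absorbing state with conditional probability at least
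$\varepsilon$. No exposed node occurs after that. So almost surely only
finitely many shortcuts are played, and from some point on all steps are shadow
steps from nodes that are not exposed.

After that point the shadow carries $k$ at most once. Indeed, by item~1 it
would carry $r$ between two occurrences of $k$, and the last node carrying $r$
before the second occurrence would be exposed. By item~2, all but finitely many
steps are therefore shadow steps at joint pairs. Lemmas~\ref{lem:shadow}
and~\ref{lem:live} finish the proof.\qed
\end{proof}

In both reductions each state satisfies exactly one proposition, and the
initial states are $r$ and $r'$. The states $\goal$ and $\sink$ are absorbing
and labeled by their names. We use the same name for corresponding absorbing
states of $G$ and $G'$.

\subsection{Complexity for QCTL}

\begin{theorem}\label{thm:conp}
Deciding $G\pre_QG'$ for MDPs $G$ and $G'$ is coNP-complete. It remains
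coNP-hard if $G$ is alternating and $G'$ has exactly one mixed state.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Work in the disjoint union of the two MDPs, with $N$ states.
Start with the preorder $P$ that relates states with equal labels. A
\emph{refinement step} chooses a quantifier, a temporal operator, and
$P$-upward-closed sets as its arguments. It computes, in polynomial time, the
set $W$ of states that satisfy the resulting property. It then deletes from $P$
all pairs $(s,t)$ with $s\in W$ and $t\notin W$.

At all times, $P$ is the preorder induced by finitely many $\QCTL$-definable
sets. Indeed, its upward-closed sets are then unions of intersections of these
sets, so the next $W$ is definable too. Hence ${\pre_Q}\subseteq P$ throughout.
If no step shrinks $P$, then by induction every $\QCTL$ formula defines an
upward-closed set, and $P={\pre_Q}$. Thus a pair is outside $\pre_Q$ iff some
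sequence of at most $N^2$ steps deletes it. Such a sequence is a polynomial
certificate.

\smallskip\noindent\emph{Lower bound.} Let $F$ be a CNF formula over
$y_1,\dots,y_n$. The MDP $G$ has a state $r$ labeled $\mathsf{start}$, a state
$k$ labeled $\mathsf{end}$, the state $\goal$, and states $\ell_{j,a}$ labeled
$p_{j,a}$ for $1\le j\le n$ and $a\in\{0,1\}$. For $b\in\{0,1\}$, the state $r$
has the action $\{\ell_{1,b}\}$, and $\ell_{j,a}$ with $j<n$ has the action
$\{\ell_{j+1,b}\}$. The only action of $\ell_{n,a}$ is $\{k\}$, and the only
action of $k$ is $\{r,\goal\}$.

The MDP $G'$ has a state $r'$ labeled $\mathsf{start}$, states $k'$ and $x$
labeled $\mathsf{end}$, and the states $\goal$ and $\sink$. It has a copy
$\ell^\circ_{j,a}$ of each $\ell_{j,a}$. For each clause $C$ it has a further
copy $\ell^C_{j,a}$ whenever setting $y_j=a$ does not satisfy $C$. Copies keep
their labels. There is a single-successor action
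\begin{itemize}
\item from $r'$ to each copy of $\ell_{1,0}$ and $\ell_{1,1}$;
\item from each copy of $\ell_{j,a}$ to each $\ell^\circ_{j+1,b}$, and from
$\ell^C_{j,a}$ to each existing $\ell^C_{j+1,b}$;
\item from $\ell^\circ_{n,a}$ to $x$, and from $\ell^C_{n,a}$ to $k'$.
\end{itemize}
Finally, $k'$ has the action $\{r',\goal\}$, and $x$ has the actions $\{r'\}$
and $\{\goal,\sink\}$. Only $x$ is mixed. A round of $G'$ can reach $k'$
exactly along the assignments that falsify $F$.

Suppose $\nu$ satisfies $F$, and consider
\[
\textstyle\almost\big((\mathsf{start}\vee\mathsf{end}\vee\bigvee_jp_{j,\nu(y_j)})\until\goal\big).
\]
This holds at $r$, by following $\nu$ in every round. A witness at $r'$ would
also have to follow $\nu$, so it could not reach $k'$. Nor could it play
$\{\goal,\sink\}$. It would therefore never reach $\goal$, and so
$G\not\pre_QG'$.

Suppose $F$ is unsatisfiable. Let $R$ relate $r$ to $r'$, each $\ell_{j,a}$ to
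all its copies, $k$ to $k'$ and to $x$, and $\goal$ to $\goal$. The pair
$(k,x)$ satisfies the combined conditions as in Example~\ref{ex:basic}. All
other pairs are joint, since the copies $\ell^\circ$ are always available. A
pure strategy of $G$ follows one assignment in its first round, and this
assignment falsifies some clause $C$. Following it through the copies $\ell^C$
to $k'$, and making one more step, is a shortcut. By Lemma~\ref{lem:rounds},
$G\pre_Q^*G'$, and hence $G\pre_QG'$.\qed
\end{proof}

\subsection{Undecidability for QCTL$^*$}

\noindent{\bf Periodic words.}
An \emph{automatic map} is a length-preserving partial function $f$ on
$\{0,1\}^+$ whose graph, read as a language over $\{0,1\}^2$, is given by a
finite automaton. A word $w$ is \emph{periodic} if $f^j(w)=w$ for some
$j\geq1$. The next lemma is a routine variant of known results on periodic
configurations~\cite{BCN}.

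\begin{lemma}\label{lem:periodic}
From a deterministic Turing machine one can compute an automatic map that has a
periodic word iff the machine halts on the blank tape.
\end{lemma}
\begin{proof}
We may assume that the head never moves left of its initial cell. Consider
words of length $n\ge1$ with two components: a configuration on $n$ cells, and
a clock $1^j0^{n-j}$. If the configuration is halting, $f$ \emph{resets} the
word to the initial configuration on $n$ cells with clock $0^n$. Otherwise, if
$j<n$ and the next move stays within the $n$ cells, $f$ performs that move and
increments $j$. Elsewhere $f$ is undefined. The graph of $f$ is regular, and it
stays regular when letters are coded by binary blocks of a fixed length.

Every cycle of $f$ contains a reset, because all other steps increase the
clock. After the reset, the cycle follows the run on the blank tape up to a
halting configuration. Conversely, a run that halts after $T$ steps gives a
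cycle for $n=T+1$.\qed
\end{proof}

\noindent{\bf The implementation.}
The following alternating MDP $G_0$ does not depend on $f$. Here $i\in\{1,2\}$
and $a\in\{0,1\}$, and $d_{i,a}$ is an absorbing state labeled $p_{i,a}$.
Together with $\goal$ there are 14 states.
\[
\begin{array}{c|c|l}
\text{state}&\text{label}&\text{actions}\\ \hline
r&\mathsf{start}&\{g_1,g_2\}\\
g_i&\mathsf{gen}&\{\ell_{i,0},\ell_{i,1},e\}\\
\ell_{i,a}&\mathsf{bit}&\{g_i\},\ \{d_{i,a}\}\\
e&\mathsf{end}&\{r\},\ \{k\}\\
k&\mathsf{end}&\{r,\goal\}
\end{array}
\]
In each round, chance selects a \emph{track} $i$ and spells a word on it. At
$e$ the strategy colors this word by choosing between $r$ and $k$. The states
$d_{i,a}$ make the bits visible to the logic, through the formulas
$\positive(\Next p_{i,a})$.

\smallskip\noindent{\bf The specification.}
Let $f$ be an automatic map. A pair $(u,v)$ of binary words of equal length is
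an \emph{edge} if $v=u$ or $v=f(u)$. It is \emph{dead} if $v=u$ and $f(u)$ is
undefined. Compute a complete deterministic automaton $(Q,\Delta,q_0)$ over
$\{0,1\}^2$, with sets $Q_{\rm edge}$ and $Q_{\rm dead}$ of states that accept
these two languages. The MDP $G_f$ has the absorbing states $\goal$, $\sink$
and $d_{i,a}$, and the following states, where $q\in Q$ and $a,b\in\{0,1\}$.
\[
\begin{array}{c|c|l}
\text{state}&\text{label}&\text{actions}\\ \hline
r'&\mathsf{start}&\{q_0\}\\
q&\mathsf{gen}&\{(\Delta(q,(a,b)),a,b)\}\text{ for all }a,b;\quad\{e^-\};\\
&&\{x\}\text{ if }q\in Q_{\rm edge};\quad\{e^+\}\text{ if }q\in Q_{\rm dead}\\
(q,a,b)&\mathsf{bit}&\{q\},\ \{d_{1,a}\},\ \{d_{2,b}\}\\
e^-&\mathsf{end}&\{r'\},\ \{x\}\\
e^+&\mathsf{end}&\{r'\},\ \{k'\}\\
x&\mathsf{end}&\{r'\},\ \{x\},\ \{r',k'\},\ \{\goal,\sink\}\\
k'&\mathsf{end}&\{r',\goal\}
\end{array}
\]
Only $x$ is mixed. In each round $G_f$ spells a pair $(u,v)$, which imitates
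both $u$ on track~1 and $v$ on track~2. The action $\{r',k'\}$ produces both
colors. It can be justified when $u$ and $v$ are colored differently, because
each outcome can then be attributed to its own track.

\begin{lemma}\label{lem:no}
If $f$ has no periodic word, then $G_0\pre_Q^*G_f$.
\end{lemma}
\begin{proof}
Let $R$ consist of the pairs
\begin{gather*}
(r,r'),\quad(g_i,q),\quad(\ell_{1,a},(q,a,b)),\quad(\ell_{2,b},(q,a,b)),\\
(e,e^-),\quad(e,e^+),\quad(e,x),\quad(k,k'),\quad(k,x)
\end{gather*}
for all $i,q,a,b$, and of the identity on the absorbing states of $G_0$.

At $(k,x)$, the action $\{r'\}$ is safe and hits $r$, and $\{\goal,\sink\}$
hits $\goal$. The pair $(k,k')$ is joint. At every other pair $(s,t)$, each
successor of $s$ is hit by a single-successor action of $t$, and such an action
is safe. For instance, at $(g_i,q)$ we match $\ell_{i,a}$ by reading $(a,a)$
and $e$ by $\{e^-\}$. At $(e,e^-)$ and $(e,x)$ we match $k$ by $\{x\}$. So $R$
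is a combined simulation that satisfies items~1 and~2 of
Lemma~\ref{lem:rounds}.

For item~3, let $\sigma$ be a pure strategy that can reach $k$ in its first
round. Suppose first that $\sigma$ can also reach some $d_{i,a}$ in its first
round, after a word $w$. Then spelling $(w,w)$ and moving to $d_{i,a}$ is a
shortcut with one leaf.

Otherwise, for every $w\in\{0,1\}^*$ and every track $i$, the history that
spells $w$ on track $i$ and arrives at $e$ is a $\sigma$-history. Put
$\kappa_i(w)=1$ if $\sigma$ then moves to $k$, and $\kappa_i(w)=0$ if it moves
to $r$. Choose $w_0$ with $\kappa_1(w_0)=1$ or $\kappa_2(w_0)=1$. Since $f$
preserves length and has no periodic word, the orbit $w_0$, $w_1=f(w_0),\dots$
ends in a word $w_j$ on which $f$ is undefined. The sequence
\[
\kappa_2(w_0),\ \kappa_1(w_0),\ \kappa_2(w_1),\ \kappa_1(w_1),\ \dots,\ \kappa_2(w_j),\ \kappa_1(w_j)
\]
contains a 1. Any two adjacent entries are $\kappa_1(u)$ and $\kappa_2(v)$, in
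some order, for an edge $(u,v)$. There are two cases.
\begin{itemize}
\item \emph{The last entry is 1.} Spell the dead pair $(w_j,w_j)$, move through
$e^+$ to $k'$, and make one more step. The two leaves are related to the
$\sigma$-histories that spell $w_j$ on track~1 and end with $e\,k\,r$ and
$e\,k\,\goal$.
\item \emph{The last entry is 0.} Then $\kappa_1(u)\ne\kappa_2(v)$ for some
edge $(u,v)$. Spell $(u,v)$, move to $x$, play $\{r',k'\}$, and make one more
step if the outcome is $k'$. Up to $x$, the history is related both to the
$\sigma$-history for $u$ on track~1 and to the one for $v$ on track~2. To the
leaf ending with $x\,r'$, assign the one with color~0, ending with $e\,r$. To
the leaves ending with $x\,k'\,r'$ and $x\,k'\,\goal$, assign the one with
color~1, ending with $e\,k\,r$ and $e\,k\,\goal$ respectively.
\end{itemize}
In both cases we obtain a shortcut, so Lemma~\ref{lem:rounds} applies.\qed
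\end{proof}

\begin{lemma}\label{lem:yes}
If $f$ has a periodic word, then $G_0\not\pre_Q^*G_f$.
\end{lemma}
\begin{proof}
Let $n$ be the length of a periodic word. Let $X\neq\emptyset$ be the set of
words of length $n$ on which $f$ can be iterated forever. For an edge $(u,v)$
of length $n$ we have $u\in X$ iff $v\in X$, and no dead pair has a component
in $X$. For $w=w_1\cdots w_n\in\{0,1\}^n$ and $i\in\{1,2\}$, define
\begin{align*}
\mu_{i,w}&=\textstyle\bigwedge_{j=1}^n\Next^{2j}\positive(\Next p_{i,w_j}),\\
\mathit{in}&=\textstyle\bigvee_{i}\bigvee_{w\in X}\mu_{i,w},\qquad
\mathit{out}=\bigvee_{i}\bigvee_{w\in\{0,1\}^n\setminus X}\mu_{i,w},\\
\mathit{len}&=\textstyle\mathsf{start}\wedge\bigwedge_{j=1}^n\Next^{2j}\mathsf{bit}\wedge\Next^{2n+2}\mathsf{end},\\
\beta&=\neg\mathit{len}\vee\mathit{out}\vee\Next^{2n+3}\mathsf{end},\\
\gamma&=\mathit{len}\wedge\mathit{in}\wedge\Next^{2n+4}\goal .
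\end{align*}
The formula $\mathit{len}$ contains no quantifier, so its negation can be
pushed to the propositions. It says that a round starts now, spells exactly $n$
letters, and then enters a state labeled $\mathsf{end}$. We show that
$\almost(\beta\until\gamma)$ holds at $r$ and fails at $r'$.

In $G_0$, never move to a state $d_{i,a}$, and move from $e$ to $k$ exactly
when the word of the current round is in $X$. Then $\beta$ holds at all
positions. Each round almost surely ends in $r$ or in $\goal$. It ends in
$\goal$ with a fixed positive probability, and in that case $\gamma$ holds at
its start. Hence $\beta\until\gamma$ holds almost surely.

Suppose that $\tau$ achieves $\beta\until\gamma$ almost surely from $r'$. This
requires reaching $\goal$ almost surely, so no $\tau$-history uses the action
$\{\goal,\sink\}$. Choose $m$ and a $\tau$-history $h$, with last position
$m+2n+4$, that makes $\gamma$ true at position $m$. Let $(u,v)$ be the pair
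spelled in the round that starts at $m$. Since $\mathit{in}$ holds, $u$ or $v$
lies in $X$.

The state at position $m+2n+2$ is $e^-$, $e^+$ or $x$. As $h$ can enter $\goal$
only from $k'$, the state at position $m+2n+3$ is $k'$. Its predecessor is not
$e^+$, because $(u,v)$ is not dead. So $k'$ was entered from $x$ by the action
$\{r',k'\}$, and $(u,v)$ is an edge. Both $u$ and $v$ therefore lie in $X$, and
$\mathit{out}$ is false at $m$.

Cut $h$ at position $m+2n+3$ and replace $k'$ by the other outcome $r'$. The
result is again a $\tau$-history. On every play that extends it, $\beta$ is
false at $m$. Such a play does not visit $\goal$ up to position $m+2n+4$, so
$\gamma$ is false at all positions up to $m$. Thus $\beta\until\gamma$ fails
with positive probability, a contradiction.\qed
\end{proof}

\begin{theorem}\label{thm:undec}
Deciding $G\pre_Q^*G'$ for MDPs $G$ and $G'$ is $\Pi^0_1$-complete. It remains
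$\Pi^0_1$-hard if $G$ is the fixed alternating MDP $G_0$ and $G'$ has exactly
one mixed state.
\end{theorem}
\begin{proof}
Non-refinement is recursively enumerable, since we can list all formulas and
model check each in both MDPs. By Lemmas~\ref{lem:periodic}, \ref{lem:no}
and~\ref{lem:yes}, we have $G_0\pre_Q^*G_f$ iff the given machine does not
halt.\qed
\end{proof}

\begin{remark}
The formula in Lemma~\ref{lem:yes} has one until, no weak until, and quantifier
depth two. Refinement is therefore undecidable for every fragment of $\QCTL^*$
that contains all formulas of this shape.
\end{remark}

\smallskip\noindent{\bf Concluding remarks.}
Combined simulation is exact for $\QCTL^*$ whenever the end components of the
specification are free of mixed states. One mixed state already rules out any
exact algorithm. On arbitrary MDPs, the relations $\Emax$ and $\Cmax$ bound
refinement from both sides in polynomial time, and $\Jmax$ is exact for
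$\JCTL^*$. Our lower bounds use the fact that quantifiers cannot be negated in
the logic of~\cite{CCD}. They do not settle the complexity of the equivalences
of~\cite{CAFL}, whose logics are closed under negation.

\end{document}
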